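# The Empirical Wasserstein Distance to Measures with Dependent Prescribed Projections: A Sharp Integrability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal transport cost, for the cost function $\|x-y\|_2^p$ with $p\ge1$, from the empirical measure of a distribution on $[0,1]^d$ to the set of measures that share the projections of this distribution along finitely many directions. Si, Blanchet, Ghosh and Squillante obtained the rate $n^{-1/2}$ for $p=2$ and linearly independent directions. We determine when independence can be dropped for distributions with a density in $L^q$, $1<q<\infty$. If $q>(d-1)/(2p-1)$, the expected cost is $O(n^{-1/2})$ for every finite set of directions. Below this threshold it is $O(n^{-\gamma}\sqrt{\log n})$, where $\gamma=(p+s)/(d+s)$ and $s=(d-1)(1-1/q)$. Neither the threshold nor the exponent can be improved in a bound that holds for all finite sets of directions: explicit sets of $3d-2$ integer directions come arbitrarily close to the exponent $\gamma$. When the number of directions is sufficiently large in terms of $d$, assuming general position does not improve the exponent either.

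## 1 Introduction

This paper concerns the distance from an empirical measure to a set of measures with prescribed one-dimensional projections. Si, Blanchet, Ghosh and Squillante [15] proposed such distances as a way of comparing data with a model through only the features that matter to a user. The resulting statistic can converge much faster than the Wasserstein distance to the model itself.

Let $P_n$ be the empirical measure of $n$ independent samples from a distribution $P_*$ on $\mathbb R^d$, and let $\Theta=\{\theta_1,\dots,\theta_K\}$ be a set of directions. The statistic is

$$R_n=\inf_P\{\mathcal W_p^p(P,P_n):\ \theta_\sharp P=\theta_\sharp P_*\text{ for all }\theta\in\Theta\},\tag{1}$$

where $\theta_\sharp P$ is the law of $\theta^\top X$ under $P$. Theorem 4 of [15] gives $\mathbb E[R_n]=O(n^{-1/2})$ when $p=2$, $P_*$ has more than four moments, and the directions are linearly independent. Independence allows the projections to be corrected one at a time, but it limits the user to $d$ features.

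Independence cannot simply be deleted. Tanguy, Flamary and Delon [16, Theorem 2] show that $d+1$ uniformly random directions almost surely determine a given finitely supported measure. In that case $R_n=\mathcal W_p^p(P_*,P_n)$, which is at least of order $n^{-p/d}$ when $P_*$ is uniform on a grid of about $2n$ points in the unit cube. We ask how much regularity of $P_*$ is needed to replace independence.

We make two contributions, both for distributions on $[0,1]^d$ with a density in $L^q$, $1<q<\infty$. Put

$$s=(d-1)\Big(1-\frac1q\Big),\qquad \gamma=\frac{p+s}{d+s},\qquad q_*=\frac{d-1}{2p-1},\tag{2}$$

so that $\gamma>1/2$ exactly when $q>q_*$.

First, for every finite $\Theta$ we prove the rate $n^{-\min\{1/2,\gamma\}}$, with a logarithmic factor only when $q\le q_*$. The density may be discontinuous and may vanish on an arbitrary set.

Second, we show that no larger exponent holds for all finite $\Theta$. For the quadratic cost, the threshold for the rate $n^{-1/2}$ is therefore $q=(d-1)/3$.

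For finitely many moment constraints, the analogue of $R_n$ is studied by Blanchet, Kang and Murthy [5] and by Lin et al. [13]. Projection onto a set of couplings, which corresponds to orthogonal directions, is described by the shadow of Eckstein and Nutz [10]; see Kim [12] for its stability. Bartl and Mendelson [3] bound the errors of all empirical projections simultaneously. Such bounds do not produce a single nearby measure that has all the correct projections. For general dependent directions and $d>2p$, the best earlier bound that we know is the unconstrained one, $\mathbb E[R_n]\le \mathbb E[\mathcal W_p^p(P_*,P_n)]=O(n^{-p/d})$ [8, 11]. Our exponent is larger for every $q>1$.

Several ingredients have precedents. The upper bound uses dyadic couplings, as in [8, 11, 18]. Its rounding lemma is inspired by the constrained random walks of Lovett and Meka [14] and Bansal [1]. Hilbert–Schmidt bounds for conditional expectations are classical in additive modelling [6], and counting small eigenvalues through a Frobenius norm is familiar from rank bounds for design matrices [2]. The lower bound uses quadratic identities for addition without carries, an idea of Behrend [4]. It also uses the usual volume bound for Bohr sets [17] and the quantization argument of Dudley [9].

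Section 2 presents the upper bound, Section 3 the explicit lower bound, and Section 4 the lower bound for directions in general position. Complete proofs are in Appendix A.

**Notation.** We write $e_1,\dots,e_d$ for the standard basis and $x_1,\dots,x_d$ for the coordinates of $x$. The representative of $t$ modulo $1$ in $[-1/2,1/2)$ is $\langle t\rangle$. For a measure $\mu$ with a density, $\|\mu\|_q$ is the $L^q$ norm of that density. The positive part of a signed measure is $\mu_+$, and $\mu\wedge\nu$ is the minimum of two measures.

## 2 Statistical Convergence for Dependent Directions

### 2.1 Setting

Throughout, $d\ge2$, $p\ge1$ and $1<q<\infty$. The directions are nonzero and pairwise nonparallel, which is no restriction. We let $\alpha\in(0,1]$ be a lower bound on the sines of the angles between them.

We write $\mu\sim\nu$ if $\theta_\sharp\mu=\theta_\sharp\nu$ for all $\theta\in\Theta$. A *ridge sum* is a function $\sum_{\theta\in\Theta}f_\theta(\theta^\top x)$ with bounded Borel $f_\theta$. If $\mu\sim\nu$, then every ridge sum has the same integral under $\mu$ and $\nu$.

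The infimum in (1) runs over probability measures on a closed set $\Omega$ with $[0,1]^d\subseteq\Omega\subseteq\mathbb R^d$. All results hold for every such $\Omega$. Let $\mathcal P_q(L)$ be the set of probability measures on $[0,1]^d$ with $\|P_*\|_q\le L$.

### 2.2 Upper Bound

**Theorem 1.** *There is a constant $C=C(d,p,q,L,K,\alpha)$ such that, for every $P_*\in\mathcal P_q(L)$ and $n\ge2$,*

$$\mathbb E[R_n]\le C\begin{cases}n^{-1/2},&q>q_*,\\ n^{-1/2}(\log n)^{3/2},&q=q_*,\\ n^{-\gamma}(\log n)^{1/2},&q<q_*.\end{cases}$$

*Sketch of Proof.* We reveal the sample one binary digit at a time, while maintaining a nonnegative measure with exactly the prescribed projections. Suppose that the density is at most $\Lambda$. At scale $h$, the constraints then act like $\Lambda/h$ linear equations, up to a logarithm, because distinct projections have bounded joint densities. A rounding argument lets all but roughly $\sqrt{\Lambda/(hn)}$ of the mass follow the sample to the next scale. We sum over scales and over level sets of the density. Appendix A.1 gives the full proof. $\square$

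**Example 1.** Every bounded density on the cube gives the rate $n^{-1/2}$, for all $d$, $p$ and finite $\Theta$. For $p=2$ and $d=10$, any $q>3$ suffices. A square-integrable density gives the exponent $13/29$ in that case, compared with the unconstrained exponent $1/5$.

## 3 An Explicit Lower Bound

For an integer $M$, consider the $3d-2$ directions

$$\Theta_M=\{e_1\}\cup\{e_j,\ e_1+e_j,\ e_1+Me_j:\ 2\le j\le d\}.$$

**Theorem 2.** *Let $M\ge10$ and $\Theta=\Theta_M$. There is $P_*\in\mathcal P_q(5^d+1)$ such that, almost surely,*

$$R_n\ge n^{-\gamma-6d/\log M}\qquad\text{for all sufficiently large }n.$$

*The same distribution satisfies $\liminf_n n^{1/2}\,\mathbb E[R_n]>0$.*

*Sketch of Proof.* For $N=M^k$, define

$$\Psi_N(x)=\sum_{j=2}^d\langle N^{j-1}x_1+x_j\rangle^2.\tag{3}$$

The set where $\Psi_N=O(N^{-2})$ is a tube of volume about $N^{1-d}$ that winds through the whole cube. We show that $\Psi_N$ agrees with a ridge sum on a set of volume $N^{-O_d(1/\log M)}$. The projections can therefore force a measure to keep half of its mass in the tube. Approximating such a measure to accuracy $1/N$ requires nearly $N^d$ points. The $L^q$ constraint lets the tube carry mass nearly $N^{-s}$, which leaves a cost of nearly $N^{-p-s}$ when $n\approx N^{d+s}$. Appendix A.2 gives the full proof. $\square$

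**Remark 1.** If $q<q_*$, then $\gamma+6d/\log M<1/2$ for large $M$. The rate $n^{-1/2}$ then fails by a power of $n$, for one fixed distribution and one fixed set of directions. For every $q$, Theorems 1 and 2 identify $\min\{1/2,\gamma\}$ as the supremum of the exponents valid for all finite $\Theta$ and all $L^q$ densities on the cube.

## 4 Extension to Directions in General Position

The set $\Theta_M$ contains coplanar quadruples, so one might hope that general position would restore the rate. We call a tuple of directions *in general position* if every $d$ of its members are linearly independent.

**Theorem 3.** *Let $K\ge1+(d-1)d(d+1)/2$. Every tuple in $(\mathbb R^d)^K$ in general position has an open neighborhood $\mathcal U$ for which the following statements hold with some $L<\infty$.*

1. *For every nonempty open $\mathcal V\subseteq\mathcal U$,*
$$\liminf_{n\to\infty}\ n^{\gamma}\sup_{\Theta\in\mathcal V}\ \sup_{P_*\in\mathcal P_q(L)}\mathbb E[R_n]>0.$$
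2. *For every $\Theta$ in a dense $G_\delta$ subset of $\mathcal U$,*
$$\sup_{P_*\in\mathcal P_q(L)}\mathbb E[R_n]>n^{-\gamma}/\log n\qquad\text{for infinitely many }n.$$

The proof, given in Appendix A.3, obtains $\Psi_N$ from small perturbations of rational directions.

**Remark 2.** The constant in Theorem 1 is locally uniform in $\Theta$. For $q<q_*$, the first statement therefore matches Theorem 1 up to the factor $\sqrt{\log n}$.

## 5 Discussion

On the cube, integrability of the density can replace linear independence of the directions. The required exponent $q_*$ grows linearly with the dimension.

Our sharpness statements concern the worst case over directions. We do not determine the exponent of each individual $\Theta$. In particular, the cases of $d+1$ directions and of Lebesgue-almost every $\Theta$ remain open for $q<q_*$. We also do not know whether the logarithms in Theorem 1 are needed, and we have not optimized the dependence of the constants on $d$ and $K$.

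# Appendix A Proofs of Main Results

## Appendix A.1 Proof of Theorem 1

It suffices to take $\Omega=[0,1]^d$. Put $h_j=2^{-j/d}$. The constants in the following two propositions depend only on $d,p,K,\alpha$.

**Proposition A1.** *Let $Q_1,\dots,Q_k\subseteq[0,1]^d$ be boxes of diameter at most $h\le2\sqrt d$. Let $\beta_b^0,\beta_b^1$ be probability measures on $Q_b$ with densities at most $\Lambda_b$. Let $\xi_b\in[0,N_b]$ be independent random variables with finitely many values, and put*

$$\mu_b=(N_b-\xi_b)\beta_b^0+\xi_b\beta_b^1.$$

*There are nonnegative measures $\mu_b'$ on $Q_b$ of mass $N_b$, determined by $\xi=(\xi_1,\dots,\xi_k)$, such that $\sum_b\mu_b'\sim\sum_b\mathbb E[\mu_b]$ and*

$$\mathbb E\sum_b(\mu_b-\mu_b')_+(Q_b)\le C\Big(h^{d-1}\log(4k)\sum_b\Lambda_b\operatorname{var}\xi_b\Big)^{1/2}.$$

**Proposition A2.** *If $P_*$ is supported on $[0,1]^d$ and $\|P_*\|_\infty\le\Lambda$, then, for all $n\ge1$,*

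$$\mathbb E[R_n]\le C\sum_{j\ge0}h_j^p\min\left\{1,\ \sqrt{\frac{1}{nh_j^d}},\ \sqrt{\frac{(j+1)\Lambda}{nh_j}}\right\}.$$

*Proof of Theorem 1.* Let $\rho$ be the density of $P_*$. Put $S_0=\{\rho\le1\}$ and $S_r=\{2^{r-1}<\rho\le2^r\}$ for $r\ge1$. Then $a_r=P_*(S_r)\le C2^{-r(q-1)}$. We ignore indices with $a_r=0$.

Let $n_r$ be the number of samples in $S_r$. Let $R^{(r)}$ be the statistic (1) for these samples and the law $P_*(\cdot\mid S_r)$, with $R^{(r)}=0$ if $n_r=0$. A mixture, with weights $a_r$, of feasible measures for these problems is feasible for $P_*$. Couple mass $\min\{a_r,n_r/n\}$ within the $r$-th problem and the remaining mass arbitrarily. This gives

$$R_n\le\sum_r\frac{n_r}{n}R^{(r)}+d^{p/2}\sum_r\Big|a_r-\frac{n_r}n\Big|.$$

The last sum has mean at most $\sum_r\sqrt{a_r/n}\le Cn^{-1/2}$. Apply Proposition A2 conditionally on $n_r$, with $\Lambda=2^r/a_r$. By Jensen's inequality,

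$$\mathbb E[R_n]\le Cn^{-1/2}+C\sum_{j\ge0}\sqrt{j+1}\,h_j^p\,U(h_j),\tag{A.1}$$

where

$$U(h)=\sum_r\min\left\{a_r,\sqrt{\frac{a_r}{nh^d}},\sqrt{\frac{2^r}{nh}}\right\}.$$

For any $t\ge1$, separating the terms with $2^r\le t$ from the others gives

$$U(h)\le C\sqrt{\frac t{nh}}+C\min\left\{t^{1-q},\sqrt{\frac{t^{1-q}}{nh^d}}\right\}.$$

Let $h_*=n^{-1/(d+s)}$ and choose $t=\max\{h,h_*\}^{-(d-1)/q}$. Then

$$U(h)\le Cn^{-1/2}h^{(s-d)/2}\quad(h_*\le h\le1),\qquad U(h)\le Ch_*^s\sqrt{h_*/h}\quad(h<h_*).$$

Since $p>1/2$, the terms of (A.1) with $h_j<h_*$ sum to at most $Ch_*^{p+s}\sqrt{\log n}=Cn^{-\gamma}\sqrt{\log n}$. The other terms sum to at most

$$Cn^{-1/2}\sum_{j:\,h_j\ge h_*}\sqrt{j+1}\,h_j^{(2p+s-d)/2}.$$

The sign of $2p+s-d$ is the sign of $q-q_*$, and the three cases follow. $\square$

### Appendix A.1.1 Proof of Proposition A1

We begin with two finite-dimensional lemmas. Let $E$ be a finite set, partitioned into nonempty blocks $E_1,\dots,E_k$, and let $m$ be a measure that charges every point of $E$. Fix a subspace $V\subseteq L^2(m)$ and numbers $\sigma_b>0$.

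For $A\subseteq E$, let $\Pi_A$ be the orthogonal projection of $L^2(A,m)$ onto the space $V|_A$ of restrictions. Define

$$\Delta(A)=\sum_b\sigma_b^2\|\Pi_A\mathbf 1_{A\cap E_b}\|_{L^2(A)}^2.$$

For $u\in[-1,1]^k$, write $\bar u=\sum_b\sigma_bu_b\mathbf 1_{E_b}$. All function norms in the two lemmas are taken with respect to $m$.

**Lemma A1.** *Suppose that $D>0$ and $\Delta(A)\le D$ for every $A\subseteq E$. Let $I_b\supseteq[-\sigma_b,\sigma_b]$ be compact intervals, and let $z^0:E\to\mathbb R$ map each $E_b$ into $I_b$. Put*

$$\mathcal Z=\{z:\ z(E_b)\subseteq I_b\text{ for all }b,\ \ z-z^0\perp V\}.$$

*If $\varepsilon$ is uniform on $\{-1,1\}^k$, then*

$$\mathbb E\min_{z\in\mathcal Z}\|z-\bar\varepsilon\|_{L^1(E)}\le\|z^0\|_{L^1(E)}+3\sqrt{m(E)D}.$$

*Proof.* Let $\Phi$ be the multilinear polynomial that equals $\min_{z\in\mathcal Z}\|z-\bar u\|_{L^1(E)}$ at each vertex $u$ of $[-1,1]^k$. We must bound $\Phi(0)$. Define

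$$\Gamma_A(w)=\sqrt{m(A)\big(\|w-z^0\|_{L^2(A)}^2+D\big)}+\|z^0\|_{L^1(A)}+\|w\|_{L^1(E\setminus A)}.$$

For $A'\subseteq A$, we have

$$\|w\|_{L^1(A\setminus A')}\le\|z^0\|_{L^1(A\setminus A')}+\sqrt{m(A\setminus A')}\,\|w-z^0\|_{L^2(A\setminus A')}.$$

The Cauchy–Schwarz inequality in $\mathbb R^2$ then gives $\Gamma_{A'}\le\Gamma_A$.

For $(u,z)\in[-1,1]^k\times\mathcal Z$, let $\mathcal I(u)=\{b:|u_b|<1\}$. Let $A(u,z)$ consist of the points $e\in E_b$, $b\in\mathcal I(u)$, for which $z(e)$ is interior to $I_b$. Put

$$S(u)=\sum_bm(E_b)(1-u_b^2),\qquad G(u,z)=\Gamma_{A(u,z)}(z-\bar u)+2\sqrt{DS(u)}-\Phi(u).$$

A small perturbation of $(u,z)$ can only enlarge $A(u,z)$. Hence $G$ is lower semicontinuous and attains its minimum at some $(u,z)$. Write $\mathcal I$ and $A$ for the corresponding sets.

Suppose that $\mathcal I\ne\emptyset$. For $b\in\mathcal I$, let $g_b=\Pi_A\mathbf 1_{A\cap E_b}$, extended by zero outside $A$. Consider the perturbation

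$$u_b\mapsto u_b+t,\qquad z\mapsto z+t\sigma_b(\mathbf 1_{A\cap E_b}-g_b).$$

The change in $z$ is supported on $A$ and is orthogonal to $V$. For small $|t|$, the perturbation is therefore feasible and preserves $\mathcal I$ and $A$.

On $A$, the function $z-\bar u$ changes by $-t\sigma_bg_b$. On $E_b\setminus A$, the value of $z$ is an endpoint of $I_b$, so $|z-\bar u|$ is affine in $t$. Elsewhere $z-\bar u$ does not change. The function $\Phi$ is also affine in $t$. Consequently,

$$\frac{d^2G}{dt^2}\Big|_{t=0}\le\sqrt{\frac{m(A)}D}\,\sigma_b^2\|g_b\|_{L^2(A)}^2-2m(E_b)\sqrt{\frac D{S(u)}}.$$

Both $m(A)$ and $S(u)$ are at most $m_{\mathcal I}=\sum_{b\in\mathcal I}m(E_b)$. The sum of these second derivatives over $b\in\mathcal I$ is thus at most $\sqrt{m_{\mathcal I}D}-2\sqrt{m_{\mathcal I}D}<0$. This contradicts minimality.

Hence $u$ is a vertex, $A$ is empty, and $\min G=\|z-\bar u\|_{L^1(E)}-\Phi(u)\ge0$. The lemma follows from

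$$0\le G(0,z^0)\le\|z^0\|_{L^1(E)}+3\sqrt{m(E)D}-\Phi(0).\qquad\square$$

**Lemma A2.** *Let $Z_1,\dots,Z_J$, with $J\ge2$, be maps from $E$ to a finite probability space $(T,\tau)$. Let $V$ consist of the functions $\sum_lf_l(Z_l)$. Suppose that $m=\sum_bm_b\nu_b$, where $\nu_b$ is a probability measure on $E_b$, and that $\sigma_b^2m_b=1/\lambda_b$. Suppose also that there are probability measures $\kappa_{b,l}$ on $T$ such that*

$$\nu_b(Z_l=t,\ Z_{l'}=t')\le\lambda_b\,\kappa_{b,l}(t)\,\tau(t')\qquad\text{for all }b,t,t'\text{ and }l\ne l'.\tag{A.2}$$

*Then $\Delta(A)\le10J^3\log_2(4k)$ for every $A\subseteq E$.*

*Proof.* Summing (A.2) gives $\nu_b(Z_l=t)\le\lambda_b\tau(t)$ and $\lambda_b\ge1$. The function $\Delta$ is subadditive on disjoint unions, because $V|_{A\cup A'}\subseteq V|_A\oplus V|_{A'}$. Since projections are contractions, we also have $\Delta(A)\le\sum_b\nu_b(A)/\lambda_b$.

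We first decompose $A$. Set $A_0'=A$. For $r\ge1$, start with $A_{r-1}'$ and repeat the following step as long as possible. If the current set has a nonempty intersection with some $E_b\cap\{Z_l=t\}$ of $\nu_b$-measure less than $2^{-r}\lambda_b\kappa_{b,l}(t)$, delete that intersection. Call the remaining set $A_r$ and the deleted set $A_r'$. Each triple $(b,l,t)$ is used at most once, so

$$\nu_b(A_r')\le J\lambda_b2^{-r}.\tag{A.3}$$

This inequality also holds for $r=0$.

Fix $r\ge1$, and let $\tilde m$ be the restriction of $m$ to $A_r$. Combine (A.2) with the stopping rule, multiply by $m_b$, and sum over $b$. We obtain

$$\tilde m(Z_l=t,Z_{l'}=t')\le2^r\tau(t')\,\tilde m(Z_l=t)\qquad(l\ne l').$$

Let $\Pi_l$ be the orthogonal projection onto the space $V_l$ of functions of $Z_l$ in $L^2(\tilde m)$. Terms with a zero denominator are omitted below. For $l\ne l'$,

$$\operatorname{tr}(\Pi_l\Pi_{l'})=\sum_{t,t'}\frac{\tilde m(Z_l=t,Z_{l'}=t')^2}{\tilde m(Z_l=t)\,\tilde m(Z_{l'}=t')}\le2^r.\tag{A.4}$$

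Since $\sigma_b^2\,\tilde m(E_b\cap\{Z_l=t\})\le\tau(t)$, we also have

$$\sum_b\sigma_b^2\|\Pi_l\mathbf 1_{A_r\cap E_b}\|_{L^2(A_r)}^2=\sum_t\sum_b\frac{\sigma_b^2\,\tilde m(E_b\cap\{Z_l=t\})^2}{\tilde m(Z_l=t)}\le1.\tag{A.5}$$

Let $\Sigma:\bigoplus_lV_l\to L^2(\tilde m)$ be the summation map. By (A.4), the squared Frobenius norm of $\Sigma^*\Sigma-I$ is at most $J^22^r$. Therefore $\Sigma\Sigma^*=\sum_l\Pi_l$ has at most $4J^22^r$ eigenvalues in $(0,1/2)$, counted with multiplicity. Let $\Pi'$ be the projection onto the corresponding eigenspaces. The range of $\Sigma$ is $V|_{A_r}$, so

$$\Pi_{A_r}\preceq2\sum_l\Pi_l+\Pi'.$$

The functions $\sigma_b\mathbf 1_{A_r\cap E_b}$ are orthogonal. Their squared norms are at most $J2^{1-r}$, by (A.3) and the inclusion $A_r\subseteq A_{r-1}'$. Together with (A.5), this yields

$$\Delta(A_r)\le2J+J2^{1-r}\operatorname{tr}\Pi'\le2J+8J^3\le10J^3.$$

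Stop at $r_0=\lceil\log_2k\rceil$. By (A.3), $\Delta(A_{r_0}')\le kJ2^{-r_0}\le J$. Subadditivity gives $\Delta(A)\le10J^3r_0+J$, which proves the lemma. $\square$

*Proof of Proposition A1.* Normalize the directions to unit length. On the disjoint union of the sets $Q_b\times Q_b$, put $\nu_b=\beta_b^0\otimes\beta_b^1$. Let $Z_1,\dots,Z_{2K}$ be the functions $\theta^\top x$ and $\theta^\top y$ of $(x,y)$.

Let $\tau$ be the uniform law on $[-\sqrt d,\sqrt d]$. Let $\kappa_{b,l}$ be the average of two measures: the law of $Z_l$ under $\nu_b$, and the uniform law on a subinterval of length $h$ that contains the range of $Z_l$ on $Q_b\times Q_b$.

Under $\nu_b$, each $Z_l$ has density at most $\Lambda_bh^{d-1}$. A projection of $x$ and a projection of $y$ are independent. Two distinct projections of the same point have joint density at most $\Lambda_bh^{d-2}/\alpha$. In both cases, the law of $(Z_l,Z_{l'})$ is at most $\lambda_b\,\kappa_{b,l}\otimes\tau$, where

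$$\lambda_b=4\sqrt d\,\Lambda_bh^{d-1}/\alpha.$$

Replace each $Z_l$ by its cell in a dyadic partition of $[-\sqrt d,\sqrt d]$. Let $E_b$ be the finite set of atoms of positive $\nu_b$-measure generated by these variables. Then (A.2) holds. Let $V$ be as in Lemma A2, and put $D=10(2K)^3\log_2(4k)$. For $a\in\mathbb R^k$, define

$$F(a)=\min_z\sum_b\int|z-a_b|\,d\nu_b,$$

where $z$ is subject to

$$0\le z\le N_b\text{ on the }b\text{-th block},\qquad\sum_b\int(z-\mathbb E\xi_b)\,v\,d\nu_b=0\quad\text{for all }v\in V.\tag{A.6}$$

The function $F$ is Lipschitz, and $F(\mathbb E\xi)=0$. We claim that, whenever $0\le a_b\pm t_b\le N_b$ for all $b$,

$$\mathbb E_\varepsilon F\big((a_b+\varepsilon_bt_b)_b\big)\le F(a)+3\Big(D\sum_b\lambda_bt_b^2\Big)^{1/2}.\tag{A.7}$$

To see this, take a minimizer $z^*$ for $F(a)$ and keep it fixed on the blocks with $t_b=0$. On the other blocks, use the variable $(z-a_b)/m_b$ and set

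$$m_b=\lambda_bt_b^2,\qquad\sigma_b=\frac{|t_b|}{m_b},\qquad I_b=\frac{[-a_b,N_b-a_b]}{m_b},\qquad z^0=\frac{z^*-a_b}{m_b}.$$

Then $\sigma_b^2m_b=1/\lambda_b$, and Lemmas A1 and A2 give (A.7).

Let $\xi^{(r)}$ be the average of $2^r$ independent copies of $\xi$. Take independent copies $\eta,\eta'$ of $\xi^{(r)}$, and put $a=(\eta+\eta')/2$ and $t=(\eta-\eta')/2$. Because the coordinates are independent, $(a_b+\varepsilon_bt_b)_b$ has the law of $\xi^{(r)}$. By (A.7) and Jensen's inequality,

$$\mathbb EF(\xi^{(r)})\le\mathbb EF(\xi^{(r+1)})+3\Big(2^{-r-1}D\sum_b\lambda_b\operatorname{var}\xi_b\Big)^{1/2}.$$

Since $\mathbb EF(\xi^{(r)})\to0$, summing over $r\ge0$ gives

$$\mathbb EF(\xi)\le8\Big(D\sum_b\lambda_b\operatorname{var}\xi_b\Big)^{1/2}.\tag{A.8}$$

This bound does not depend on the dyadic partition, which we now refine. For each value of $\xi$, choose a subsequence along which $F(\xi)$ tends to its lower limit and the minimizers converge weakly in $L^2(\sum_b\nu_b)$. The limit $z$ satisfies (A.6) when $v$ is the indicator that some $Z_l$ lies in a dyadic interval. It therefore does so for every bounded Borel function of $Z_l$. By weak lower semicontinuity and Fatou's lemma, $\mathbb E\sum_b\int|z-\xi_b|\,d\nu_b$ is at most the right side of (A.8).

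Finally, define

$$\mu_b'=\int\big[(N_b-z(x,y))\,\delta_x+z(x,y)\,\delta_y\big]\,\nu_b(dx,dy).$$

By (A.6), these measures are nonnegative and $\sum_b\mu_b'\sim\sum_b\mathbb E[\mu_b]$. Moreover, $\mu_b-\mu_b'=\int(z-\xi_b)(\delta_x-\delta_y)\,d\nu_b$. Its positive part has mass at most $\int|z-\xi_b|\,d\nu_b$. $\square$

### Appendix A.1.2 Proof of Proposition A2

Halve the coordinates cyclically to obtain nested partitions $\mathcal Q_j$ of the cube into $2^j$ boxes of diameter at most $2\sqrt d\,h_j$.

We construct increasing finite $\sigma$-fields $\mathcal F_j$. For each $i\le n$, we also construct a point $X_i^j$, a weight $w_i^j\in[0,1]$, and a probability measure $\beta_i^j$ with bounded density. The measure $\beta_i^j$ is carried by the box of $\mathcal Q_j$ that contains $X_i^j$. This box, the weight and the measure are $\mathcal F_j$-measurable. Indices in the same box have the same weight and the same measure. We maintain three properties.

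(a) Given $\mathcal F_j$, the points $X_i^j$ are independent with laws $\beta_i^j$.

(b) We have
$$\sum_i\Big(w_i^j\beta_i^j+\sum_{r<j}\psi_i^r\Big)\sim nP_*,$$
where $\psi_i^r$ is a nonnegative measure of mass $w_i^r-w_i^{r+1}$ on the box of $\mathcal Q_r$ that contains $X_i^r$.

(c) We have $\mathbb E\big[w_i^j\|\beta_i^j\|_\infty\big]\le2^j\Lambda$.

Start with the trivial $\sigma$-field, the sample points $X_i^0$, and $w_i^0=1$, $\beta_i^0=P_*$.

*The inductive step.* Let $\mathcal F_{j+1}$ additionally reveal the box of $\mathcal Q_{j+1}$ that contains each $X_i^j$. Consider a box $Q\in\mathcal Q_j$ with children $Q^0,Q^1$. Suppose that it contains $n_Q\ge1$ points, with common weight $w$ and common measure $\beta$. Put

$$\pi_a=\beta(Q^a),\quad\beta^a=\beta(\cdot\mid Q^a),\quad N_Q=wn_Q,\quad\xi_Q=w\,\#\{i:X_i^j\in Q^1\},$$

and $\mu_Q=(N_Q-\xi_Q)\beta^0+\xi_Q\beta^1$. Then $\mathbb E[\mu_Q\mid\mathcal F_j]=n_Qw\beta$.

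If $w\pi_0\pi_1=0$, set $\mu_Q'=\mu_Q=n_Qw\beta$. Apply Proposition A1 to the other boxes, conditionally on $\mathcal F_j$, with $\Lambda_Q=\|\beta\|_\infty/(\pi_0\pi_1)$. Here

$$\Lambda_Q\operatorname{var}(\xi_Q\mid\mathcal F_j)\le n_Qw\|\beta\|_\infty.$$

By (c) and Jensen's inequality, the quantity $\ell_j=\sum_Q(\mu_Q-\mu_Q')_+(Q)$ satisfies $\mathbb E\ell_j\le C\sqrt{(j+1)n\Lambda/h_j}$.

The alternative choice $\mu_Q'=n_Qw\beta$ for all boxes gives $\mathbb E\ell_j\le\mathbb E\sum_Q\sqrt{n_Q}\le\sqrt{2^jn}$. We use the choice with the smaller bound. Since $\ell_j\le n$ always holds,

$$\frac{\mathbb E\ell_j}n\le C\min\left\{1,\sqrt{\frac1{nh_j^d}},\sqrt{\frac{(j+1)\Lambda}{nh_j}}\right\}.\tag{A.9}$$

Divide $(\mu_Q\wedge\mu_Q')|_{Q^a}$ equally among the indices whose points lie in $Q^a$. Write each share as $w_i^{j+1}\beta_i^{j+1}$, taking $\beta_i^{j+1}=\beta^a$ if the share is zero. Then

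$$w_i^{j+1}\beta_i^{j+1}\le w\beta^a.\tag{A.10}$$

Divide $(\mu_Q'-\mu_Q)_+$ into parts $\psi_i^j$ of masses $w_i^j-w_i^{j+1}$. This preserves (b), and $\sum_i(w_i^j-w_i^{j+1})=\ell_j$. Property (c) follows from (A.10), because the child $Q^a$ is selected with probability $\pi_a$ and $\|\beta^a\|_\infty\le\|\beta\|_\infty/\pi_a$.

Given $\mathcal F_{j+1}$, the points $X_i^j$ are independent with their respective laws $\beta^a$. Independently for each $i$, draw $X_i^{j+1}$ with law $\beta_i^{j+1}$ from a maximal coupling with $X_i^j$. This preserves (a). By (A.10),

$$w_i^j\,\mathbb P\big(X_i^{j+1}\ne X_i^j\mid\mathcal F_{j+1}\big)\le w_i^j-w_i^{j+1}.\tag{A.11}$$

*The transport cost.* For $x\ne y$, let $\varrho(x,y)=h_r^p$, where $r$ is the last level at which $x$ and $y$ share a box. This defines a metric, and $\|x-y\|_2^p\le C\varrho(x,y)$.

Transport the sample point $X_i^0$ to the $i$-th summand in (b), which is a probability measure. By the triangle inequality, the $\varrho$-cost is at most

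$$h_j^p+\sum_{r<j}\Big[(w_i^r-w_i^{r+1})h_r^p+w_i^{r+1}\varrho(X_i^r,X_i^{r+1})\Big].$$

Since $\varrho(X_i^r,X_i^{r+1})\le h_r^p$, inequality (A.11) gives

$$\mathbb E[R_n]\le Ch_j^p+C\sum_{r<j}h_r^p\,\frac{\mathbb E\ell_r}n.$$

Let $j\to\infty$ and use (A.9). $\square$

## Appendix A.2 Proof of Theorem 2

It suffices to take $\Omega=\mathbb R^d$. The following lemma is used in both lower bounds.

**Lemma A3.** *Let $N,H\ge2$ be integers and let $\mathcal A$ be a finite set of vectors. Suppose that $e_1$ and every vector in $\mathcal A$ are parallel to members of $\Theta$. Suppose also that the function $\Psi_N$ in (3) agrees with a ridge sum on*

$$B=\{x:\ |\langle a^\top x\rangle|\le1/H\text{ for all }a\in\mathcal A\}.$$

*Let $0<r\le1/2$ and $W=r^{-d}H^{|\mathcal A|}$. Every axis-parallel cube of side $2r$ carries a probability measure $G$ with $\|G\|_q\le WN^s$ and the following property. If $P\sim G$ and $Y\subset\mathbb R^d$ has at most $c_dN^d/W$ points, then*

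$$P\{x:\operatorname{dist}(x,Y)>1/N\}\ge1/4.$$

*The constant $c_d>0$ depends only on $d$.*

*Proof.* The conclusion is invariant under translations, so we use the cube $[-r,r]^d$. Let $G$ be uniform on

$$S=\{x\in[-r,r]^d\cap B:\ |\langle N^{j-1}x_1+x_j\rangle|\le1/N\text{ for }2\le j\le d\}.$$

Partition $[0,r]^d$ by recording which of $H$ equal arcs of $\mathbb R/\mathbb Z$ contains each $a^\top x$, and which of $N$ equal arcs contains each $N^{j-1}x_1+x_j$. Subtracting one point of a class from that class gives a subset of $S$. Taking the largest class yields

$$\operatorname{vol}(S)\ge r^dH^{-|\mathcal A|}N^{1-d}=(WN^{d-1})^{-1}.$$

Hence $\|G\|_q\le(WN^{d-1})^{1-1/q}\le WN^s$. Each section of $S$ at fixed $x_1$ has volume at most $(2/N)^{d-1}$. The first marginal of $G$ therefore has density at most $2^{d-1}W$.

Let $P\sim G$. Each condition defining $B$ concerns one prescribed projection, so $P(B)=1$. It follows that

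$$\mathbb E_P[\Psi_N]=\mathbb E_G[\Psi_N]\le d/N^2.$$

By Markov's inequality, the set $T=\{\Psi_N\le2d/N^2\}$ has $P(T)\ge1/2$.

Fix $y\in\mathbb R^d$. If $x\in T$ and $\|x-y\|_2\le1/N$, then

$$|x_1-y_1|\le1/N,\qquad|\langle N^{j-1}x_1+y_j\rangle|\le(1+\sqrt{2d})/N\quad(2\le j\le d).$$

The $j$-th condition places $x_1$ within $O_d(N^{-j})$ of a fixed arithmetic progression with step $N^{1-j}$. By induction, the first $j$ conditions confine $x_1$ to $O_d(1)$ intervals of length $O_d(N^{-j})$.

Since $P$ and $G$ have the same first marginal, the part of $T$ within $1/N$ of $y$ has $P$-measure at most $C_dWN^{-d}$. A union bound over $Y$ proves the lemma with $c_d=1/(4C_d)$. $\square$

*Proof of Theorem 2.* We verify the hypothesis of Lemma A3 at each scale and then combine the scales.

*The ridge identity.* For $k\ge1$, take $N=M^k$, $H=5$, and

$$\mathcal A=\{M^ie_l:\ 0\le i\le(d-1)k,\ 1\le l\le d\}.$$

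Thus $|\mathcal A|\le d^2k$. Fix $j\ge2$ and put $m=(j-1)k$. For $0\le i\le m$, let $u_i=\langle M^ix_1\rangle$ and $v_i=\langle M^ix_j\rangle$. On $B$ these numbers have absolute value at most $1/5$, so

$$u_i+v_i=\langle M^i(x_1+x_j)\rangle,\qquad u_i+v_{i+1}=\langle M^i(x_1+Mx_j)\rangle\quad(i<m).$$

Consequently, the expression

$$\sum_{i=0}^m(u_i+v_i)(u_{m-i}+v_{m-i})-\sum_{i=0}^{m-1}(u_i+v_{i+1})(u_{m-1-i}+v_{m-i})$$

agrees with a ridge sum on $B$. Its mixed terms are

$$2\sum_{i=0}^mu_iv_{m-i}-2\sum_{i=0}^{m-1}u_iv_{m-i}=2u_mv_0.$$

Each of its other terms depends only on $x_1$ or only on $x_j$. On $B$ we also have $\langle N^{j-1}x_1+x_j\rangle^2=(u_m+v_0)^2$, so this function agrees there with a ridge sum. Summing over $j$ gives the same conclusion for $\Psi_N$.

*The distribution.* For $k\ge0$, let $Q_k=5^{-k}[4/5,1]^d$, and put $A_d=5^{3d^2}$. For $k\ge1$, Lemma A3 provides a measure $G_k$ on $Q_k$ with

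$$W\le(2\cdot5^{k+1})^d\,5^{d^2k}\le A_d^k.$$

Let $G_0$ be uniform on $Q_0$. Define

$$a_k=(2A_d)^{-k}M^{-ks}\quad(k\ge1),\qquad a_0=1-\sum_{k\ge1}a_k,\qquad P_*=\sum_{k\ge0}a_kG_k.$$

Then $\|P_*\|_q\le5^d+\sum_{k\ge1}2^{-k}=5^d+1$.

Let $P\sim P_*$. Under $P$, every coordinate lies in $[0,1/5]\cup[4/5,1]$ almost surely, and $x_1+x_j\notin[4/5,6/5]$ almost surely. Thus $P$ is carried by $[0,1/5]^d\cup Q_0$. Every direction in $\Theta_M$ has nonnegative entries, so it maps these two cubes to disjoint intervals. The restrictions of $P$ and $P_*$ to either cube therefore have the same projections. Rescaling the lower cube by $5$ and iterating gives

$$P|_{Q_k}\sim a_kG_k\qquad\text{for all }k\ge0.\tag{A.12}$$

In particular, $R_n\ge(3/5)^p|P_n(Q_0)-a_0|$. Since $0<a_0<1$, this proves the last assertion of the theorem.

*The almost sure bound.* Among the first $\lfloor M^{k(d+s)}\rfloor$ samples, the expected number in $Q_k$ is at most $2^{-k}M^{kd}/A_d^k$. By Markov's inequality and the Borel–Cantelli lemma, this number is almost surely at most $c_dM^{kd}/A_d^k$ for all large $k$. The other cubes are at distance at least $(3/5)5^{-k}>M^{-k}$ from $Q_k$.

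Let $M^{(k-1)(d+s)}<n\le M^{k(d+s)}$ with $k$ large. By (A.12) and Lemma A3, every feasible $P$ has mass at least $a_k/4$ at distance more than $M^{-k}$ from all the samples. Hence

$$R_n\ge\tfrac14(2A_d)^{-k}M^{-k(p+s)}\ge c\,n^{-\gamma-\log(2A_d)/((d+s)\log M)},$$

where $c>0$ does not depend on $n$. The strict inequality $\log(2A_d)/(d+s)<6d$ completes the proof. $\square$

## Appendix A.3 Proof of Theorem 3

*Choice of $\mathcal U$ and $L$.* Choose interior points $y^0,y^1$ of the cube that have different projections along every member of the given tuple. Let $U_0,U_1$ be balls in the cube, of small radius $\epsilon$, centered at these points. Let $\mathcal U$ be a small neighborhood of the tuple.

Suppose that $\Theta\in\mathcal U$ and that $\theta^\top x\in\theta^\top U_0\cup\theta^\top U_1$ for every $\theta\in\Theta$. Since $K\ge2d-1$, at least $d$ directions select the same ball $U_i$. General position gives $\|x-y^i\|_2=O(\epsilon)$, uniformly over $\mathcal U$. If $\epsilon$ is small enough, all directions then select $U_i$ and none selects the other ball.

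Let $G_1$ be uniform on $U_1$, let $G$ be any probability measure on $U_0$, and let $0<a<1$. By the preceding argument, every $P\sim aG+(1-a)G_1$ dominates $aP'$ for some $P'\sim G$ whose support is at a fixed positive distance from $U_1$. Put $L=1+\|G_1\|_q$.

*Proof of the first statement.* Take a tuple in $\mathcal V$, and use orthonormal coordinates in which its first member is parallel to $e_1$. From the other members, select disjoint groups of size $k_0=d(d+1)/2$, indexed by $j=2,\dots,d$. After a small perturbation, these members are rational, and the matrices $\theta\theta^\top$ of each group span the symmetric matrices. This is possible because spanning is a nonempty Zariski-open condition.

Fix a group. Divide $d$ of its members by a common integer to obtain a basis $b_1,\dots,b_d$ in which $e_1$ and the remaining members $b_{d+1},\dots,b_{k_0}$ have integer coordinates. Write $e_1e_1^\top=\sum_l\omega_lb_lb_l^\top$. Choose an integer $H$, common to all groups, that exceeds twice the $\ell^1$ norm of each of these integer coordinate vectors.

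Suppose that $|\langle b_l^\top x\rangle|\le1/H$ for $l\le d$. Define $y$ by $b_l^\top y=\langle b_l^\top x\rangle$ for $l\le d$. For each $b\in\{e_1,b_1,\dots,b_{k_0}\}$, the number $b^\top y$ is congruent to $b^\top x$ modulo $1$ and has absolute value less than $1/2$. It therefore equals $\langle b^\top x\rangle$, and so

$$\langle x_1\rangle^2=\sum_l\omega_l\langle b_l^\top x\rangle^2.$$

For the $j$-th group, substitute $T_j^\top x$ for $x$, where $T_j=N^{j-1}I+e_je_1^\top$. We obtain

$$\langle N^{j-1}x_1+x_j\rangle^2=\sum_l\omega_l\langle(T_jb_l)^\top x\rangle^2$$

whenever $|\langle(T_jb_l)^\top x\rangle|\le1/H$ for $l\le d$.

Replace each member $\theta$ of the $j$-th group by $N^{1-j}T_j\theta$. For large $N$, the resulting tuple $\Theta$ lies in $\mathcal V$. It satisfies the hypothesis of Lemma A3 with $|\mathcal A|=d(d-1)$. Apply that lemma in a fixed cube inside $U_0$ to obtain $G$. The number $W\ge1$ does not depend on $N$.

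For large $n$, set

$$N=\big\lceil(2n/c_d)^{1/(d+s)}\big\rceil,\qquad a=N^{-s}/W,\qquad P_*=aG+(1-a)G_1.$$

Then $P_*\in\mathcal P_q(L)$ and $na\le c_dN^d/(2W)$. With probability at least $1/2$, at most $c_dN^d/W$ samples lie in $U_0$. On this event, Lemma A3 applied to $P'$ gives $R_n\ge aN^{-p}/4$. Thus $\mathbb E[R_n]\ge N^{-p-s}/(8W)$, which is of order $n^{-\gamma}$.

*Proof of the second statement.* For a fixed $P_*$ and a fixed sample, $R_n$ is lower semicontinuous in $\Theta$. Indeed, let $\Theta^{(i)}\to\Theta$ and take nearly optimal feasible measures. Their $p$-th moments are bounded, so they are tight. Every weak limit is feasible for $\Theta$, and the transport cost is weakly lower semicontinuous [7, Chapter 4].

By Fatou's lemma, $\sup_{P_*\in\mathcal P_q(L)}\mathbb E[R_n]$ is also lower semicontinuous in $\Theta$. The sets

$$\mathcal O_m=\bigcup_{n\ge m}\Big\{\Theta\in\mathcal U:\ \sup_{P_*\in\mathcal P_q(L)}\mathbb E[R_n]>n^{-\gamma}/\log n\Big\},\qquad m\ge2,$$

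are therefore open. By the first statement, they are dense in $\mathcal U$. Their intersection is a dense $G_\delta$ set by Baire's theorem. $\square$
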